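# Transmitting information across infinitely many timescales in slow-to-fast Langevin cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow process shares information with a fast process that it drives, at a rate that grows with the ratio of their timescales. Every further link adds noise, raising the question of whether anything is left at the end of an arbitrarily deep hierarchy. In this work, we answer this question for stationary Langevin chains with coupling strength $a$, in which each process is $r$ times faster than its driver. For linear couplings and any $r>1$, the end-to-end mutual information rate survives infinite depth if and only if $a^2r>1$. For bounded couplings with two bounded continuous derivatives, we take $r$ large at fixed $a^2r$ and prove a sharp threshold between exponential loss and survival, determined by a fixed-point equation for a single link. In this limit, a centered hyperbolic tangent of moderate steepness gives a continuous transition at an explicit critical point. Shifting the same function far enough makes the transition discontinuous. It also opens a phase in which the true rate stays bounded away from zero at every depth, while its estimate from power spectra decays exponentially.

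---

Signals in physical and biological systems often reach their target through a sequence of intermediate variables, each with its own noise and relaxation time. The ordering of these times matters. When they are well separated, slow-to-fast links create statistical dependence between instantaneous states, whereas fast-to-slow links can only pass it on [1]. Intermediate steps also shape the information carried by biochemical cascades [2,3].

For time-varying signals, transmission is measured by the mutual information rate $R_{XY}=\lim_{T\to\infty}T^{-1}I(X[0,T];Y[0,T])$, where $X[0,T]$ denotes a trajectory. For linear Langevin systems it is given by [4]

$$R_{XY}=-\frac1{4\pi}\int_{-\infty}^{\infty}\log[1-\phi_{XY}(\omega)]\,d\omega,\qquad \phi_{XY}=\frac{|S_{XY}|^2}{S_{XX}S_{YY}},\tag{1}$$

where $S$ is the spectral matrix and $\phi$ the coherence. Raiola, Nicoletti, and Busiello [5] studied this rate on a geometric ladder of timescales with ratio $r$. Measured in units of the slower timescale, it stays finite as $r\to\infty$ for a fast-to-slow link and diverges for a slow-to-fast, or *feedback*, link. They used this distinction to reconstruct interaction trees, and examined Eq. (1) numerically on a nonlinear three-node network. The accuracy of Eq. (1) for one nonlinear link has also been tested against exact sampling [6].

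The analysis of Ref. [5] fixes the number of processes and lets their separation grow. The opposite order of limits poses a different question: *can information cross infinitely many timescales?* In this work, we show that the answer changes at a threshold. We locate it for linear couplings at any $r>1$, and for smooth bounded couplings as $r\to\infty$, without a Gaussian approximation.

Consider a stationary chain of feedback links $x_0\Rightarrow x_1\Rightarrow x_2\Rightarrow\cdots$, obeying

$$\tau_k\,dx_k=[-x_k+a f(x_{k-1})]\,dt+\sqrt{2D\tau_k}\;dW_k,\qquad \tau_k=r^{-k}.\tag{2}$$

Here $a>0$, $r>1$, the $W_k$ are independent Brownian motions, and the source $x_0$ has no coupling term. The index counts depth, so larger indices are faster. We choose the units of $x$ and $f$ so that $2D=1$, and define

$$\kappa=a^2r.$$

Let $\hat R_n$ be the mutual information rate between $x_0$ and $x_n$. Since $\tau_0=1$, this is the rescaled rate of Ref. [5]. It is nonincreasing in $n$, and we call its limit $\hat R_\infty$.

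We begin with the linear case $f(x)=x$. Referring the noise of each stage back to the source, as for a chain of amplifiers [7], turns Eq. (1) into

$$\hat R_n=\frac1{4\pi}\int\log\Big(1+\frac1{\Sigma_n}\Big)d\omega,\qquad \Sigma_n(\omega)=\sum_{k=1}^n\kappa^{-k}\prod_{j=0}^{k-1}(1+\omega^2r^{-2j}).\tag{3}$$

The products increase to a finite limit $\Pi(\omega)$. Hence $\hat R_\infty>0$ exactly when $\kappa>1$. For $r^{-1/2}<a<1$, the equal-time correlation of $x_0$ and $x_n$ is at most $a^n$, yet the rate survives.

The critical behavior is also explicit. Let $s_n^{-1}=\sum_{k=1}^n\kappa^{-k}$. Then $s_n\Sigma_n\ge1+\omega^2$ is a weighted average of the products in Eq. (3). It tends to $\Pi$ when $n\to\infty$ at fixed $\kappa\le1$, and when $\kappa\downarrow1$ at $n=\infty$. An integral of Ramanujan [8] gives $\int_0^\infty d\omega/\Pi=\pi/(2\Psi)$, where $\Psi=\sum_{j\ge0}r^{-j(j+1)/2}$. By dominated convergence,

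$$\hat R_n\sim\frac{(1-\kappa)\kappa^n}{4\Psi}\quad(\kappa<1),\qquad \hat R_n\sim\frac1{4\Psi n}\quad(\kappa=1),\qquad \hat R_\infty\sim\frac{\kappa-1}{4\Psi}\quad(\kappa\downarrow1).\tag{4}$$

We now turn to nonlinear couplings, for which Eq. (1) no longer gives the rate. We call $f$ *admissible* if it is $C^2$ and $f$, $f'$, $f''$ are bounded. The theory is expressed through a single link of strength $s\ge0$,

$$dx=-x\,dt+dW,\qquad dY=\sqrt s\,f(x)\,dt+dB,\tag{5}$$

where $x$ is stationary, $B$ is an independent Brownian motion, and $W$, $B$, $Y$ vanish at time zero. Let $\mathcal R(s)$ be the mutual information rate between $x$ and $Y$, and let

$$F(s)=\lim_{T\to\infty}\frac1T\operatorname{Var}E\big[W(T)\mid Y[0,T]\big].\tag{6}$$

This limit exists, lies in $[0,1]$, and is nondecreasing in $s$, as shown in the Supplemental Material (SM). It is the fraction of the low-frequency noise driving $x$ that can be recovered from $Y$.

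Intuitively, at large $r$ and fixed $\kappa$, each stage receives a weak and almost constant input. This input acts as a bias of the stage's own noise, of which the downstream stages retain the fraction $F$. Adding a stage should therefore map $s$ to $\kappa F(s)$. Accordingly, we define

$$\kappa_c=\inf_{s>0}\frac{s}{F(s)},\qquad s_*(\kappa)=\sup\{s\ge0:\kappa F(s)\ge s\}.\tag{7}$$

By monotonicity, $s_*$ is the largest solution of $s=\kappa F(s)$. The value $\kappa_c=\infty$ is allowed.

**Main result.** *Let $f$ be admissible, fix $\kappa>0$, and set $a=\sqrt{\kappa/r}$.*

* *(i) If $\kappa<\kappa_c$, there are constants $C,c>0$ such that $\hat R_n\le Ce^{-cn}$ for all $n\ge1$ and all sufficiently large $r$.*
* *(ii) If $\kappa>\kappa_c$, there is a constant $c>0$ such that $\hat R_n\ge c$ for all $n\ge1$ and all sufficiently large $r$.*
* *(iii) At every continuity point of $s_*$, hence for all but countably many $\kappa$,*

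$$\lim_{r\to\infty}\lim_{n\to\infty}\hat R_n=\mathcal R\big(s_*(\kappa)\big).\tag{8}$$

The required size of $r$ in (i) and (ii) does not depend on $n$. Equation (8) says that the infinite chain transmits as much as one link of renormalized strength $s_*$. The proof is given in the End Matter. As a check, the linear link has $F=s/(1+s)$, so Eq. (8) formally gives $(\sqrt\kappa-1)/2$ for $\kappa>1$, in agreement with Eq. (3).

The order of the transition can often be decided without computing $F$. Let $\langle\cdot\rangle$ denote the stationary Gaussian average in Eq. (5), and let $\lambda=\langle f'\rangle$ and $L=\sup|f'|$. Set $K=\frac12L^2\operatorname{Var}f'$ if $f$ is odd, and $K=L^2\operatorname{Var}f'$ otherwise. Finally, define

$$\Gamma=\int_{-\infty}^\infty\big[2C_1(t)^2-\lambda^2C_0(t)\big]dt,$$

where $C_0(t)=\operatorname{Cov}[f(x(0)),f(x(t))]$ and $C_1(t)=\operatorname{Cov}[f'(x(0)),f(x(t))]$. In the SM we prove that

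$$\lambda^2s+\Gamma s^2-O(s^3)\le F(s)\le\frac{\sigma}{1+\sigma},\qquad \sigma=\min\{\langle f'^2\rangle s,\ \lambda^2s+Ks^2\},\tag{9}$$

where the lower bound refers to $s\to0$. In particular, $\langle f'^2\rangle^{-1}\le\kappa_c\le\lambda^{-2}$. Two criteria follow for the limiting rate $\mathcal R(s_*(\kappa))$:

* (a) If $\lambda\ne0$ and $K\le\lambda^4$, then $\kappa_c=\lambda^{-2}$, and the limiting rate vanishes continuously at $\kappa_c$.
* (b) If $\Gamma>0$, then $\kappa_c<\lambda^{-2}$, and the limiting rate jumps at $\kappa_c$.

Both cases occur for the saturating coupling of Ref. [5], once we allow an offset $\theta$:

$$f(x)=\beta^{-1}\tanh[\beta(x-\theta)].\tag{10}$$

For $\theta=0$ and $\beta\sqrt D\le1$, case (a) holds, so that $\kappa_c=\langle\operatorname{sech}^2\beta x\rangle^{-2}$. For $\beta\sqrt D\ge1/2$ and sufficiently large $\theta$, case (b) holds.

Case (b) has a direct consequence for spectral inference. For every nondecreasing admissible $f$, the coherence between $x_0$ and $x_n$ satisfies

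$$\phi_{0n}(\omega)\le\frac{[\kappa(\lambda+C_fa)^2]^n}{1+\omega^2},\qquad C_f=\sup|f|\,\sup|f''|.\tag{11}$$

For the shifted sigmoid, take $\kappa_c<\kappa<\lambda^{-2}$ and $r$ large. The integral in Eq. (1) then decays exponentially with depth, even when computed from the exact spectra of the nonlinear system. The true rate stays bounded away from zero.

In summary, a hierarchy of timescales can compensate for attenuation over arbitrarily many links. At large separation, the threshold and the surviving rate are set by a single-link estimation problem, and the surviving information can be invisible to the coherence.

The closest earlier results concern broadcasting on trees. One relaxation time of a stage contains about $r$ relaxation times of the next, so $r$ acts as a branching number, and $r(a\lambda)^2=1$ is the analogue of the Kesten–Stigum condition [9]. Our linear threshold parallels those for Gaussian trees and grids [10,11]. The reduction to a scalar recursion at large degree is an idea we take from Sly's analysis of the Potts model [12]. Reconstruction below the Kesten–Stigum point, and its detection by a quadratic coefficient, are also known on trees [12–14]. Those arguments rely on conditionally independent subtrees. Equation (2) has no branches, and its time windows are correlated through every hidden stage, so the proof requires control of these correlations uniformly in depth. Our conclusion also contrasts with the loss of information along power-constrained Gaussian relays [15], where all stages use the channel equally often.

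Several limitations remain. The nonlinear threshold is asymptotic in $r$, and we do not treat $\kappa=\kappa_c$ or unbounded nonlinearities such as the cubic one of Ref. [5]. Moreover, $\hat R_n$ assumes continuous observation of the last stage. Whether the jump persists at finite $r$ is left open.

---

# End Matter

From here on, $f$ is admissible and $M=\sup|f|$. The stationary solution of Eq. (2) is

$$x_k=z_k+e_k*af(x_{k-1}),\qquad e_k(t)=\tau_k^{-1}e^{-t/\tau_k}\mathbf 1_{t>0},\tag{12}$$

with $x_0=z_0$. The $z_k=\sqrt{\tau_k}\,e_k*\dot W_k$ are independent Ornstein–Uhlenbeck processes of variance $1/2$. Limits in $r$ are taken at fixed $\kappa$. Constants denoted by $C$ do not depend on $n$, $r$, or $T$.

### Adding a stage renormalizes the strength of a single link

Let $X=(x_0,\dots,x_n)$ and $W_0(0)=0$. On a window of length $T$, define

$$J_n^-=\frac1T\operatorname{Var}E\big[W_0(T)\mid x_n[0,T]\big],\qquad J_n^+=\frac1T\operatorname{Var}E\big[W_0(T)\mid x_n[0,T],X(0),X(T)\big].$$

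Both lie in $[0,1]$, and $J_0^\pm=1$. Let $F_T^\pm(s)$ be the corresponding quantities for Eq. (5), conditioned on $Y[0,T]$ without and with the endpoints $x(0),x(T)$. In Sec. II of the SM we show that $F_T^\pm\to F$. In Sec. III we prove the following two statements.

**Lower step.** Let $0<j<1$ and $0<s<\kappa j$. For every sufficiently large $T$, and along any sequence $r\to\infty$, $n=n(r)$ with $J_n^-\ge j$,

$$\liminf J_{n+1}^-\ge F_T^-(s),\qquad \liminf\hat R_{n+1}\ge\frac1TI(W[0,T];Y[0,T]),\tag{13}$$

where $Y$ has strength $s$.

**Upper step.** Let $\bar J_n=\limsup_{T\to\infty}\limsup_{r\to\infty}J_n^+$. If $s>\kappa\bar J_n$, then

$$\bar J_{n+1}\le F(s),\qquad \limsup_{r\to\infty}\hat R_{n+1}\le\mathcal R(s).\tag{14}$$

### Information survives above the threshold

Suppose that $\kappa F(s)>s>0$. Choose $j$ with $s/\kappa<j<F(s)$, and take $T$ so large that the lower step applies and $F_T^-(s)>j$.

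For all sufficiently large $r$, the implication $J_n^-\ge j\Rightarrow J_{n+1}^-\ge j$ holds for every $n$. Otherwise, a sequence of counterexamples would contradict Eq. (13). Since $J_0^-=1$, we obtain $J_n^-\ge j$ for all $n$.

Now apply Eq. (13) with $n(r)$ so large that $\hat R_{n+1}-\hat R_\infty\to0$, and then let $T\to\infty$. By Eq. (S2),

$$\liminf_{r\to\infty}\hat R_\infty\ge\mathcal R(s).\tag{15}$$

Since $F(s)>0$, the processes $W$ and $Y$ are dependent, and Eq. (S2) also gives $\mathcal R(s)>0$. Such an $s$ exists whenever $\kappa>\kappa_c$, which proves (ii).

### Information decays exponentially below the threshold

Equation (14) shows only that the surviving information is small at large $r$. To show that it vanishes, we derive a finite-depth criterion, in the spirit of those used for spin systems on trees [16].

**Finite-depth criterion.** For continuous $h\in L^2(\mathbb R)$, let $|h|_k^2=\tau_k^{-1}\int h^2dt$. Define $\varepsilon_n$ as the smallest constant such that

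$$\big|\partial_hE[G\mid x_0]\big|^2\le\varepsilon_n\,|h|_0^2\operatorname{Var}(G\mid x_0)\tag{16}$$

for every continuous source path on $\mathbb R$, every direction $h$, and every bounded measurable function $G$ of the whole trajectory $x_n$. Thus $\varepsilon_n$ is the largest Fisher information that $x_n$ carries about a unit perturbation of the source.

Adding $w$ to the input of stage $k$ is a Cameron–Martin shift of $W_k$. Its score is $\tau_k^{-1/2}\int w\,dW_k$, with variance $|w|_k^2$. Taking $k=1$ and $w=af'(x_0)h$ shows that the derivative in Eq. (16) exists and that $\varepsilon_1\le\kappa L^2$. We claim that, for all $m,n\ge1$,

$$\varepsilon_n\le\kappa L^2\,(m\varepsilon_m)^{\lfloor(n-1)/m\rfloor}.\tag{17}$$

Fix $G$ and condition all averages on $x_0$. The trajectories form a Markov chain in $k$, so $G_k=E[G\mid x_k]$ is a martingale. For $k<n$, let $g_k=E\sup_{|h|_k=1}|\partial_hG_k|^2$. After rescaling time, the chain is the same starting from any stage. Equation (16) therefore gives

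$$g_k\le\varepsilon_m\,E(G_{k+m}-G_k)^2\qquad(k+m\le n).$$

In particular, $g_k\le\kappa L^2\operatorname{Var}G$ for every $k<n$.

A unit Cameron–Martin shift of $W_k$ moves $x_k$ by at most one in the norm $|\cdot|_k$. The Gaussian Poincaré inequality, applied given $x_{k-1}$, then yields $E(G_k-G_{k-1})^2\le g_k$ for $1\le k<n$. By orthogonality of martingale increments,

$$g_k\le\varepsilon_m(g_{k+1}+\dots+g_{k+m})\qquad(k+m<n).$$

Iterating $\lfloor(n-1)/m\rfloor$ times from $k=0$ proves Eq. (17).

**From Fisher information to the rate.** We use the logarithmic Sobolev inequality as in Ref. [17]. Expand $\dot W_0$ on $[0,T]$ in an orthonormal basis $\varphi_i$, with standard Gaussian coefficients $\xi_i$. Keep $\xi=(\xi_1,\dots,\xi_p)$ and condition on the remaining source noise. This noise is independent of $\xi$, so conditioning can only increase $I(\xi;x_n)$.

The law of $x_n$ given $\xi$ has a density $\Lambda_\xi$ with respect to its law at $\xi=0$. This density is a conditional expectation of a Cameron–Martin density, so it is continuously differentiable in $\xi$ in the $L^2$ sense. Apply the logarithmic Sobolev inequality to $\xi\mapsto\Lambda_\xi(x_n)$ and integrate over $x_n$. This bounds the information by half the mean trace of the Fisher matrix:

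$$I(\xi;x_n)\le\frac{\varepsilon_n}2\sum_i|e_0*\varphi_i|_0^2\le\frac{\varepsilon_nT}4 .$$

Letting $p\to\infty$ and using Eq. (S2), we obtain

$$\hat R_n\le\varepsilon_n/4.\tag{18}$$

**Verification of the criterion.** Fix $m\ge2$, $T$, a source path, and a direction with $|h|_0=1$. To first order, the perturbation moves $x_1$ by the deterministic function $v=e_1*[af'(x_0)h]$. Both $|v|_1$ and $|\tau_1\dot v|_1$ are at most $\sqrt\kappa L$. The input of stage 2 moves by $w=af'(x_1)v$, with $|w|_2\le\kappa L^2$.

Let $\Xi(w)=\tau_2^{-1/2}\int w\,dW_2$. For a function $G$ of $x_m$, we have $\partial_hEG=E[G\,\Xi(w)]$, so

$$|\partial_hEG|^2\le\operatorname{Var}G\cdot E\Big[\big(E[\Xi(w)\mid x_1,x_m]\big)^2\Big].\tag{19}$$

Divide time into blocks of length $\delta=T\tau_2$, and let $\bar w$ be the block average of $w$. Then

$$|w-\bar w|_2^2\le\frac1\delta\int_0^\delta|w(\cdot+t)-w|_2^2\,dt.$$

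The function $f'$ is Lipschitz, and Eq. (12) gives $E[x_1(t'+t)-x_1(t')]^2\le Ct/\tau_1$ for $t\le\tau_1$. Together with the bounds on $v$, this gives $E|w-\bar w|_2^2\le CT/r$ for large $r$. We may therefore replace $w$ by $\bar w$ in the last factor of Eq. (19), with error $o(1)$.

Next, reveal $(x_2,\dots,x_m)$ at all block boundaries, which can only increase that factor. Given $x_1$, the Markov property implies that the estimate of each block increment of $W_2$ depends only on the data of that block. These estimates are martingale differences. By (M2) and (T5) of the SM, each has variance $T\tau_2[J_{m-2}^++o(1)]$, uniformly in $x_1$ and in the block. The factor is thus at most $\kappa^2L^4J_{m-2}^++o(1)$, uniformly in $x_0$ and $h$. Letting $T\to\infty$,

$$\limsup_{r\to\infty}\varepsilon_m\le\kappa^2L^4\bar J_{m-2}.$$

Since $F(s)\le s/\kappa_c$, Eq. (14) gives $\bar J_n\le(\kappa/\kappa_c)^n$. If $\kappa<\kappa_c$, we can therefore fix $m$ such that $m\varepsilon_m\le1/2$ for all large $r$. Equations (17) and (18) prove (i).

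### The largest fixed point gives the limiting rate

If $\kappa'<\kappa$ and $s_*(\kappa')>0$, then Eq. (15) applies with $s=s_*(\kappa')$.

If $\kappa''>\kappa$, then $\kappa F(s)<(\kappa/\kappa'')s$ for every $s>s_*(\kappa'')$. Equation (14) gives

$$\kappa\bar J_{n+1}\le\frac{\kappa}{\kappa''}\max\{\kappa\bar J_n,\,s_*(\kappa'')\},$$

so $\limsup_n\kappa\bar J_n\le s_*(\kappa'')$. Using the second part of Eq. (14), the bound $\hat R_\infty\le\hat R_{n+1}$, and the continuity of $\mathcal R$, we conclude that

$$\mathcal R(s_*(\kappa'))\le\liminf_{r\to\infty}\hat R_\infty\le\limsup_{r\to\infty}\hat R_\infty\le\mathcal R(s_*(\kappa'')).$$

Letting $\kappa'$ and $\kappa''$ tend to $\kappa$ proves (iii).

---

# Supplemental Material

## I. Notation and definitions

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and TV for total variation distance.

### A. Mutual information rate

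By Girsanov's theorem, two source paths that differ by $h$ produce downstream laws whose relative entropy satisfies

$$\mathrm{KL}\le\tfrac12\kappa L^2\int h^2dt.\tag{S1}$$

We combine such bounds with $I(A;O)\le E\,\mathrm{KL}(P_{O|A}\|P')$, which holds for any reference law $P'$.

The process $x_0(t)-e^{-|t|}x_0(0)$ is independent of $x_0(0)$ and determines $W_0[0,T]$. Conditioning on it and using Eq. (S1) gives

$$0\le I(x_0[0,T];x_n[0,T])-I(W_0[0,T];x_n[0,T])\le\kappa L^2/4.$$

The information about $W_0$ is superadditive in $T$, by stationarity and independence of the increments. The same argument applies to Eq. (5). Hence both rates exist, and

$$\hat R_n=\sup_T\frac{I(W_0[0,T];x_n[0,T])}T,\qquad \mathcal R(s)=\sup_T\frac{I(W[0,T];Y[0,T])}T,\tag{S2}$$

where each supremum is also the limit as $T\to\infty$.

The path $x_{n+1}[0,T]$ is generated from $x_n[0,T]$, the value $x_{n+1}(0)$, and fresh noise. By Eq. (12), that value carries at most $a^2M^2$ nats about all upstream paths. Thus $\hat R_{n+1}\le\hat R_n$.

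An observation of strength $s+s'$ is equivalent to two conditionally independent observations of strengths $s$ and $s'$. Hence $F_T^\pm$ are nondecreasing, and $0\le\mathcal R(s+s')-\mathcal R(s)\le s'M^2/2$.

### B. Standard tools

* **(T1)** For a standard Gaussian measure, with $\nabla$ the Cameron–Martin gradient, $\operatorname{Var}G\le E|\nabla G|^2$ (Poincaré). For $G>0$, $E[G\log G]-EG\log EG\le\frac12E[|\nabla G|^2/G]$ (logarithmic Sobolev) [18].
* **(T2)** If the joint law of $U,V$ is within $\epsilon$ in TV of the product law, then $|\operatorname{Cov}(U,V)|\le8\sqrt\epsilon\,\|U\|_4\|V\|_4$ [19]. A sum of $t$ consecutive terms of a bounded, centered, stationary, exponentially mixing sequence has sixth moment $O(t^3)$ [20].
* **(T3)** Suppose that, under $Q_r$, the pair $(S_r,\log dP_r/dQ_r)$ converges to a Gaussian pair $(S,H)$ with $Ee^H=1$. Then, under $P_r$, $S_r$ converges in law to $S+\operatorname{Cov}(S,H)$ (Le Cam's third lemma) [21].
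* **(T4)** If a martingale difference array satisfies $\max_b|d_b|\to0$ in $L^2$ and $\sum_bd_b^2\to v$ in probability, with $v$ constant, then $\sum_bd_b$ converges in law to $N(0,v)$ [22].
* **(T5)** Suppose that two joint laws of $(A,O)$ are $o(1)$ apart in TV, and $EA^4$ stays bounded under both. Then their minimum mean-square errors for estimating $A$ from $O$ differ by $o(1)$. This follows by truncating $A$, after which the optimal estimators and their losses are bounded.

## II. Single link

### A. The endpoints do not affect $F$

Split a window in two and reveal $x$ at the common endpoint. The estimates of the two increments of $W$ are then orthogonal, and each depends only on its own window. Hence $TF_T^+$ is subadditive, and $F_T^+$ converges. It remains to show that $F_T^+-F_T^-\to0$. We use path switching [23] together with a two-copy argument of the kind used for filter stability [24].

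Let $x,x'$ be conditionally independent copies given $Y[0,T]$. Since $W(T)=x(T)-x(0)+\int_0^Tx\,dt$, we have $T(F_T^+-F_T^-)=\|U\|_2^2$, where

$$U=E\Big[(x-x')(T)-(x-x')(0)+\int_0^T(x-x')\,dt\ \Big|\ Y,x(0),x(T)\Big].$$

When the paths meet, let $t_-$ and $t_+$ be their first and last meeting times, and exchange them on $[t_-,t_+]$. This operation preserves the law of two independent stationary Ornstein–Uhlenbeck paths. Indeed, it is the composition of the exchanges on $[t_-,T]$, $[0,t_+]$, and $[0,T]$. These preserve the law by the strong Markov property, reversibility, and symmetry, respectively.

The product of the two likelihoods depends only on $f(x)+f(x')$ and $f(x)^2+f(x')^2$. The exchange therefore also preserves the law of $(x,x',Y)$. It fixes $x(0)$ and $x(T)$, so the integral over $[t_-,t_+]$ contributes nothing to $U$.

Let $p(t)$ bound the probability that the paths do not meet in a given subinterval of length $t$. By Hölder's inequality,

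$$\|U\|_2\le C+C\int_0^Tp(t)^{1/4}dt.\tag{S3}$$

To bound $p(t)$, divide the subinterval into unit intervals $[i,i+1]$. Condition on $Y$ and on both paths at their endpoints. All path pieces are then independent, and each has a law equivalent to an Ornstein–Uhlenbeck bridge. Let $q_i$ be the smaller of the conditional probabilities of

$$x(i+\tfrac13)>0>x(i+\tfrac23)\qquad\text{and}\qquad x(i+\tfrac13)<0<x(i+\tfrac23),$$

and define $q_i'$ similarly. The paths meet in $[i,i+1]$ with conditional probability at least $q_iq_i'$.

The variable $q_i$ is an almost surely positive function of $x(i)$, $x(i+1)$, and the increments of $Y$ on that interval. It therefore forms a stationary, exponentially mixing sequence. Choose $\epsilon>0$ with $P(q_i<\epsilon)\le1/10$. By (T2), except with probability $O(t^{-3})$, at most a quarter of the intervals have $q_i<\epsilon$, and likewise for $q_i'$. Thus

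$$p(t)\le(1-\epsilon^2)^{\lfloor t\rfloor/2}+Ct^{-3}.$$

Equation (S3) now gives $F_T^+-F_T^-=O(T^{-1/2})$.

### B. Upper bound on $F$

Let $G$ be a function of finitely many values of $Y$, smooth and bounded with bounded derivatives. Write $\nabla_tG$ for its derivative with respect to $\dot Y(t)$. Let $\alpha(t)=\operatorname{Cov}[W(T),x(t)]=1-e^{-t}$. Gaussian integration by parts, first in $x$ and then in $B$, gives

$$E[W(T)G]=\sqrt s\int_0^T\alpha(t)\,E[f'(x(t))\nabla_tG]\,dt=E\Big[G\,\sqrt s\int_0^T\alpha f'(x)\,dB\Big].\tag{S4}$$

Write $f'-\lambda=\sum_{k\ge1}b_kH_k$ in the orthonormal Hermite basis for variance $1/2$, so that $H_k'=\sqrt{2k}\,H_{k-1}$. The function $\psi=\sum_{k\ge1}b_kH_{k-1}/\sqrt{2k}$ satisfies $\langle(f'-\lambda)g\rangle=\langle\psi g'\rangle$ for smooth bounded $g$ with bounded derivative. Moreover, $2L^2\langle\psi^2\rangle\le K$, where for odd $f$ we use $b_1=0$.

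The path $x(t')$ equals $e^{-|t-t'|}x(t)$ plus a process independent of $x(t)$. Therefore

$$E[(f'(x(t))-\lambda)\nabla_tG]=\sqrt s\int_0^Te^{-|t-t'|}\,E[\psi(x(t))f'(x(t'))\nabla_{t'}\nabla_tG]\,dt'.$$

Inserting this in Eq. (S4) and integrating by parts in $B$ yields $E[W(T)G]=E[UG]$, now with

$$U=\sqrt s\,\lambda\int_0^T\alpha\,dB+s\,I_2\big[\alpha(t)\psi(x(t))e^{-|t-t'|}f'(x(t'))\big].$$

Here $I_2$ is the double Wiener integral in $B$ at fixed $x$. Its second moment is at most twice the squared $L^2$ norm of its kernel. The two terms are orthogonal, so $EU^2\le T(\lambda^2s+Ks^2)$. Alternatively, Eq. (S4) provides such a $U$ with $EU^2\le Ts\langle f'^2\rangle$.

In both cases, $U$ is orthogonal to $W(T)$ and has the same conditional expectation given $Y$. Hence

$$TF_T^-\le\min_p\|pW(T)+(1-p)U\|_2^2\le T\frac{\sigma}{1+\sigma}.$$

### C. Lower bound on $F$

Let $\tilde f=f(x)-\langle f\rangle$ and $d\tilde Y=\sqrt s\,\tilde f\,dt+dB$. Consider the statistic

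$$G=\sqrt s\,\lambda\tilde Y(T)+2s\int_0^T\!\!\int_0^tC_1(t-t')\,d\tilde Y(t')\,d\tilde Y(t).$$

The function $C_1$ is even and decays exponentially. The components of $G$ of degree zero, one, and two in $B$ are

$$s\lambda\int\tilde f+s^2\iint C_1\tilde f\tilde f,\qquad \int\big(\sqrt s\,\lambda+2s^{3/2}C_1*\tilde f\big)\,dB,\qquad s\,I_2[C_1],$$

with all integrals restricted to $[0,T]$. They are uncorrelated, and only the first correlates with $W(T)$. Gaussian integration by parts gives

$$T^{-1}\operatorname{Cov}[G,W(T)]\to\lambda^2s+2s^2\int C_1^2 .$$

By (T1), $\operatorname{Var}\iint C_1\tilde f\tilde f=O(T)$. Using also $E\tilde f=0$, we find

$$\limsup_{T\to\infty}T^{-1}\operatorname{Var}G\le\lambda^2s+\lambda^2s^2\int C_0+2s^2\int C_1^2+O(s^3).$$

The inequality $TF_T^-\ge2\operatorname{Cov}[G,W(T)]-\operatorname{Var}G$ completes the proof of Eq. (9).

### D. Order of the transition

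**Case (a).** Let $\bar F(s)=(\lambda^2s+Ks^2)/(1+\lambda^2s+Ks^2)$. If $\lambda\ne0$ and $K\le\lambda^4$, then $F\le\bar F<\lambda^2s$ for all $s>0$. Since $F(s)/s\to\lambda^2$ as $s\to0$, we have $\kappa_c=\lambda^{-2}$. The limit $s$ of $s_*$ as $\kappa\downarrow\kappa_c$ satisfies $\bar F(s)\ge\lambda^2s$, so it is zero.

**Case (b).** If $\Gamma>0$, then $F(s)>\lambda^2s$ for small $s$. Hence $\kappa_c<\lambda^{-2}$, and both $F$ and $\mathcal R$ are positive for all $s>0$. For $\kappa>\kappa_c$, we have $0<s_*\le\kappa(\lambda^2s_*+Ks_*^2)$. The limit of $s_*$ as $\kappa\downarrow\kappa_c$ is therefore at least $(\kappa_c^{-1}-\lambda^2)/K>0$.

**Centered sigmoid.** Let $\hat\beta=\beta\sqrt D\le1$. Here $L=1$ and $f$ is odd, so case (a) requires $\langle f'^2\rangle\le\lambda^2+2\lambda^4$. From $\operatorname{sech}^2y\ge e^{-y^2}$ we get $\lambda\ge(1+2\hat\beta^2)^{-1/2}$.

If $\hat\beta\le0.96$, then $\lambda\ge0.593$, and $\lambda^2+2\lambda^4\ge\lambda\ge\langle f'^2\rangle$. If $0.96\le\hat\beta\le1$, then $\int\operatorname{sech}^4y\,dy=4/3$ gives

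$$\langle f'^2\rangle\le\frac4{3\hat\beta\sqrt{2\pi}}<\frac59\le\lambda^2+2\lambda^4.$$

**Shifted sigmoid.** The sign of $\Gamma$ is unchanged by rescaling $f$ or adding a constant. As $\theta\to\infty$, the function $\frac12e^{2\beta\theta}(1+\beta f)$ tends to $e^{2\beta x}$, and both it and its derivative converge in Gaussian $L^2$. The coefficient $\Gamma$ is continuous under this convergence, because the maximal correlation of $x(0)$ and $x(t)$ is $e^{-|t|}$.

For $f=e^{2\beta x}$, set $c=4\hat\beta^2$. Then $\lambda=2\beta\langle f\rangle$, $C_0=\langle f\rangle^2[\exp(ce^{-|t|})-1]$, and $C_1=2\beta C_0$. Thus

$$\Gamma=8\beta^2\langle f\rangle^4\sum_{k\ge1}\frac{(2^{k+1}-5)c^k}{k\,k!}\ge8\beta^2\langle f\rangle^4\Big(-c+\frac34c^2+\frac{11}{18}c^3\Big).$$

This is positive for $c\ge1$, that is, for $\hat\beta\ge1/2$.

## III. Adding one stage

### A. Mixing is uniform in depth

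Take $r\ge2$ large enough that $aM\le1$. Let $P^u$ be the law, on the whole time axis, of a depth-$n$ chain whose top stage receives a deterministic input $u$ with $|u|\le aM$. Write $Q=P^0$, and let $\pi$ be its one-time law. By Eq. (12), $E|x_k(t)|\le2$ under each $P^u$.

We couple two undriven chains started at $\zeta$ and $\zeta'$, one stage at a time. For $t\ge3$, set $t_k=t[1-(2/3)^k]$. In units of $\tau_k$, the interval $[t_k,t_{k+1}]$ has length $\ell_k\ge(t/3)(4/3)^k$.

Until $t_k$, give the two copies of stage $k$ the same noise. Their distance is then at most $|\zeta_k-\zeta_k'|+2$. If the upstream stages agree from $t_k$ onward, the two values at $t_{k+1}$ are conditionally Gaussian with the same variance, which is at least $(1-e^{-2})/2$. Their means differ by at most $e^{-\ell_k}(|\zeta_k-\zeta_k'|+2)$. Couple these values maximally, and use the same noise afterwards. The two chains disagree at time $t$ with probability at most

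$$\sum_ke^{-\ell_k}\big(|\zeta_k-\zeta_k'|+2\big).$$

Averaged over initial laws with $E|\zeta_k|,E|\zeta'_k|\le2$, this is at most $Ce^{-t/3}$. Two consequences follow, both uniform in $n$.

* **(M1)** Under $Q$, the joint law of a past and a future separated by time $t$ is within $Ce^{-t/3}$ in TV of the product law. By (T2), their functions satisfy $|\operatorname{Cov}(U,V)|\le Ce^{-t/6}\|U\|_4\|V\|_4$.
* **(M2)** On any window of fixed length $T$, the TV distance between $P^u$ and $Q$ is $o(1)$ as $r\to\infty$, uniformly in $u$.

To obtain (M2), switch the input off a time $t=\log r$ before the window. This costs at most $a^2M^2(t+T)/2=o(1)$ in relative entropy. Pinsker's inequality and the coupling then give the claim.

Now consider a chain of depth $n+1$. Measured in units of $\tau_1$, the process $Z=(x_1,\dots,x_{n+1})$ is a depth-$n$ chain driven by $u(t)=af(x_0(t/r))$. The window $[0,T]$ becomes $[0,rT]$.

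Let $\tilde P$ be the law obtained by replacing $Z(0)$ with a sample from $\pi$ independent of $x_0$. By (M2), this changes the joint law of $x_0$ and $Z[0,rT]$ by $o(1)$ in TV. Under $\tilde P$, given $x_0=x$, the path $Z[0,rT]$ has density

$$\mathcal E(x)=\exp\Big(\int_0^{rT}u\,dV-\frac12\int_0^{rT}u^2dt\Big),\qquad \int_0^{rT}u^2dt=\kappa\int_0^Tf(x)^2dt,\tag{S5}$$

with respect to $Q$. Here $dV=dx_1+x_1dt$, so $V$ is a Brownian motion under $Q$.

### B. Lower step

Divide time into cells of length $\ell=T+\sqrt T$, each made of a block of length $T$ followed by a gap. Let $\Delta_b$ be the increment of $V$ over cell $b$. Let $\eta_b$ be the conditional expectation, under $Q$, of the increment over its block, given $x_{n+1}$ on that block. Then

$$E_Q\eta_b^2=E_Q\eta_b\Delta_b=TJ_n^-,\qquad \|\eta_b\|_4\le C\sqrt T.$$

By (M1), the gaps make the covariances between different $\eta_b$ exponentially small. The variable $\eta_0$ is independent of later increments of $V$. Its covariances with earlier unit increments sum to $O(\sqrt T)$, again by (M1). Therefore, uniformly in $n$ and $r$,

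$$\nu^2:=\frac1\ell\sum_{b\in\mathbb Z}E_Q\eta_0\eta_b=J_n^-+O(T^{-1/2}),\qquad \gamma:=\frac1\ell\sum_{b\in\mathbb Z}E_Q\eta_0\Delta_b=J_n^-+O(T^{-1/2}).$$

If $J_n^-\ge j$ and $T$ is large, both are bounded away from zero and $\kappa\gamma^2/\nu^2\ge s$. Fix such a $T$, and pass to a subsequence along which $\gamma$ and $\nu$ converge.

For $t\le T$, let $S(t)=r^{-1/2}\sum_b\eta_b$, summed over the cells contained in $[0,rt]$. This is a function of the observed trajectory. For a fixed continuous path $x$, we have $\int u\,dV=\sum_bu(b\ell)\Delta_b+o(1)$ in $L^2(Q)$.

Every linear combination of this sum and finitely many values of $S$ is asymptotically Gaussian under $Q$. To see this, form groups of $\lfloor r^{1/4}\rfloor$ cells separated by $\lfloor r^{1/8}\rfloor$ cells. By (M1), the separators contribute vanishing variance, and the groups can be replaced by independent copies at vanishing cost in TV. The fourth moments of the normalized group sums add up to $O(r^{-1/4})$, so Lyapunov's theorem applies.

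In the limit, $S$ is a Brownian motion with variance $\nu^2t$, and its covariance with $\log\mathcal E(x)$ is $\gamma\sqrt\kappa\int_0^tf(x)$. By (T3), under $\tilde P$ and given $x_0=x$, the finite-dimensional laws of $S$ converge to those of

$$\gamma\sqrt\kappa\int_0^tf(x)\,dt'+\nu B(t).$$

Up to a constant factor, this is Eq. (5) with strength $\kappa\gamma^2/\nu^2\ge s$.

Integrating over $x$ gives joint convergence with $W_0$, which also holds under the true law. Mutual information is lower semicontinuous under this convergence. So is the explained variance, because optimal estimators can be approximated by bounded continuous functions of finitely many observations. Together with Eq. (S2), this proves Eq. (13).

### C. Upper step

Fix $n$ and $T$, and pass to a subsequence along which $J_n^+\to J$. Divide $[0,rT]$ into $\lfloor r\rfloor$ blocks of length $T$ and one shorter block. Let $O$ consist of the path $x_{n+1}$ and the values of $Z$ at all block endpoints.

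**Likelihood ratios.** Under $Q$, the blocks are conditionally independent given $O$. Hence the likelihood ratio of $O$ factorizes,

$$\Lambda(x)=E_Q[\mathcal E(x)\mid O]=\prod_b(1+d_b),$$

where $1+d_b$ is the conditional expectation of the factor of Eq. (S5) belonging to block $b$, given the data of that block. The factor of the shorter block tends to one in $L^2$.

Let $\eta_b$ now be the conditional expectation of the block increment of $V$, given the same data. Then $E_Q\eta_b^2=TJ_n^+$, and all moments of $\eta_b$ are bounded uniformly in $r$. Because the data include the initial state of the block, both $d_b$ and $\eta_b$ are martingale differences.

For a fixed continuous $x$, expanding the exponential gives $\|d_b-u(bT)\eta_b\|_2=o(r^{-1/2})$ uniformly in $b$. The errors are orthogonal, so their sum vanishes in $L^2$. The moment bounds give $\max_b|d_b|\to0$ in $L^2$. Finally, (M1) applied to $\eta_b^2$ gives

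$$\sum_bd_b^2\to\kappa J\int_0^Tf(x)^2dt$$

in probability. The same estimates hold for linear combinations over finitely many paths $x$. By (T4) and a second-order expansion of the logarithm, the finite-dimensional laws of $x\mapsto\Lambda(x)$ converge to those of

$$\exp\Big(\sqrt{\kappa J}\int_0^Tf(x)\,dB-\frac{\kappa J}2\int_0^Tf(x)^2dt\Big).$$

These are the likelihood ratios of Eq. (5) with strength $\kappa J$.

**Posterior averages.** For a prior $\mu$ on paths, write $\Lambda[g]=\int g\Lambda\,d\mu$. Since $E_Q\Lambda(x)^2\le e^{\kappa M^2T}$, an average over $p$ independent samples from $\mu$ approximates $\Lambda[g]$ in $L^2$ with error $O(p^{-1/2})$, uniformly in $r$, for each $g\in L^2(\mu)$. These integrals therefore converge jointly in law.

Let $A=W_0(T)$. The second moment of its posterior mean and the mutual information are, respectively,

$$E_Q\frac{\Lambda[A]^2}{\Lambda[1]}\qquad\text{and}\qquad\int E_Q[\Lambda\log\Lambda]\,d\mu-E_Q\big[\Lambda[1]\log\Lambda[1]\big].$$

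For Gaussian priors, both converge to their values for the single link. Uniform integrability follows from the second-moment bound and from $\Lambda[A]^2/\Lambda[1]\le\Lambda[A^2]$.

Take $\mu$ to be the bridge with endpoints $x_0(0),x_0(T)$, and average over the endpoints by dominated convergence. The observation defining $J_{n+1}^+$ is contained in $(O,x_0(0),x_0(T))$. Using (T5) to return from $\tilde P$ to the true law,

$$\limsup_{r\to\infty}J_{n+1}^+\le F_T^+(\kappa J).\tag{S6}$$

**Information rate.** Reveal $O$ in each of many consecutive windows. Given the source on a window and the initial value of $Z$, the observation in that window is generated by fresh noise. The chain rule and Eq. (S2) therefore give

$$T\hat R_{n+1}\le I(x_0[0,T];O\mid Z(0))=I(x_0(0);O\mid Z(0))+I(W_0[0,T];O\mid x_0(0),Z(0)).$$

The first term is at most $\kappa L^2/8$, by conditioning on the independent path $W_0[0,T]$ and applying Eq. (S1). The second is the average of a function of the initial state bounded by $\kappa M^2T/2$. It changes by $o(1)$ under $\tilde P$, where it is at most $I(x_0[0,T];O)$. Taking $\mu$ to be the stationary law,

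$$\limsup_{r\to\infty}\hat R_{n+1}\le\frac1T\Big[I(x[0,T];Y[0,T])+\frac{\kappa L^2}8\Big],\tag{S7}$$

where $Y$ has strength $\kappa J$.

If $s>\kappa\bar J_n$ and $T$ is large, every subsequential limit satisfies $\kappa J\le s$. Letting $T\to\infty$ in Eqs. (S6) and (S7) proves Eq. (14).

## IV. Coherence of a monotone chain

Let $f$ be nondecreasing, and write $u_n=af(x_{n-1})$. Gaussian integration by parts in $x_0$ shows that the cross-spectrum of $u_n$ and $x_0$ is $\chi(\omega)S_{00}(\omega)$, where $\chi$ is the Fourier transform of the mean linear response of $u_n$ to the source.

By Eq. (12), this response is obtained by integrating

$$a^n\,E\prod_{k=0}^{n-1}f'(x_k(t_k))$$

against the kernels $e_1,\dots,e_{n-1}$, each of unit mass. All factors are nonnegative. Since $|x_k-z_k|\le aM$ and $z_k$ is independent of the upstream paths,

$$E[f'(x_k(t))\mid x_0,\dots,x_{k-1}]\le\lambda+C_fa.$$

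Conditioning successively gives $|\chi|\le a^n(\lambda+C_fa)^n$.

Finally, $S_{00}=1/(1+\omega^2)$ and $|S_{0n}|^2=|\chi|^2S_{00}^2/(1+\omega^2\tau_n^2)$. The independence of $z_n$ and $u_n$ gives $S_{nn}\ge\tau_n/(1+\omega^2\tau_n^2)$. Hence $\phi_{0n}\le r^n|\chi|^2/(1+\omega^2)$, which is Eq. (11).
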